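# How fast can well-behaved dynamics learn mixed equilibria?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning rules in normal form games that depend only on a player's current payoff vector and mixed strategy and are well-behaved: Lipschitz continuous, Nash stationary, and positively correlated with payoffs. Suppose the rules are tame (definable in an o-minimal structure), as the target projection, Smith, and Brown–von Neumann–Nash rules are. Then in almost every game only pure equilibria can be exponentially stable, and almost no solution approaches a completely mixed equilibrium faster than $1/t$. This rate is sharp. Without tameness the speed limit is false. For every compact family of pairwise zero-sum games with a unique, quasi-strict equilibrium, a well-behaved modification of the target projection dynamic converges exponentially, from every initial state, in every game near the family. If Lipschitz continuity is weakened by a logarithm, a single dynamic converges exponentially, from nearby states, in all such zero-sum games of a given size.

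## 1. Introduction

A dynamic foundation for Nash equilibrium should say whether players get there and how long it takes. In the basic model, each player adjusts her mixed strategy as a function of that strategy and of the current payoffs to her actions. Following Sandholm (2005), we call such a rule *well-behaved* if it has three properties:

> CONTINUITY: the rule is Lipschitz, so solutions exist, are unique, and depend continuously on the initial state,
>
> NASH STATIONARITY: a player stays put exactly when she is playing a best response,
>
> POSITIVE CORRELATION: when she moves, she moves towards higher current payoffs.

Tsakas and Voorneveld (2009) show that the target projection dynamic (TPD) of Friesz et al. (1994) is well-behaved, and that it is a best-response dynamic for players who find it costly to leave the status quo. This cost has a drastic effect. In two-player zero-sum games the best-response dynamic converges exponentially (Hofbauer and Sorin, 2006), whereas the TPD, started near a completely mixed equilibrium, never gets any closer to it. Could a better cost function repair this, or is slow learning the price of being well-behaved?

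The familiar ways of speeding up learning all leave the class. The best-response dynamic is discontinuous. Its smoothed versions move the rest points (Hofbauer and Hopkins, 2005). Anticipatory and optimistic rules use memory (Shamma and Arslan, 2005; Wei et al., 2021; Toonsi and Shamma, 2023). The convergence theorem of Bowling and Veloso (2002) requires players to know an equilibrium strategy.

Our answer has two parts. Call a rule *tame* if it is definable in an o-minimal structure. This covers every rule given by a finite formula in arithmetic operations, powers, exponentials, logarithms, maxima and case distinctions. It also covers the best response to any control cost given by such a formula.

- **Tame well-behaved dynamics are slow** (Theorem 3.1). In almost every game, and also in almost every two-player zero-sum game, only pure equilibria can be exponentially stable. Moreover, almost no solution approaches a completely mixed equilibrium faster than $1/t$. The Brown–von Neumann–Nash (BNN) dynamic attains this rate (Proposition 3.1).
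- **Some well-behaved dynamics are fast** (Theorem 4.2). We add to the TPD an imitation term that acts only on thin stripes of states. The resulting *ratchet dynamic* is well-behaved. Take any compact family of pairwise zero-sum games with a unique, quasi-strict equilibrium. If the stripes are thin enough, convergence is global and exponential in every game near the family, zero-sum or not. A log-Lipschitz variant needs no tuning to the family, but for it we prove only local convergence (Theorem 4.3).

So no tame control cost with a well-behaved best response restores exponential convergence, and yet the three desiderata do not rule it out. The ratchet works because a player's status quo can itself serve as her memory.

The closest negative results are of two kinds. Hart and Mas-Colell (2003) allow rules with more information than ours. They show that no continuously differentiable uncoupled dynamic makes the equilibrium linearly stable in all games near a certain three-player game. Volume arguments exclude the stability of mixed equilibria under particular smooth dynamics (Eshel and Akin, 1983; Hofbauer, 1996; Flokas et al., 2020). Neither kind covers rules like BNN or that of Smith (1984), which have kinks at the equilibrium. We also argue by volume. The new step uses Verdier stratifications to show that, for almost every equilibrium location, the kinks of a tame rule have no first-order effect on volume.

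On the positive side, the idea of moving faster when incentives are growing appears in Banerjee and Peng (2003), where it requires memory. That fine oscillations can pin a motion and create friction is known in mechanics (Abeyaratne et al., 1996). Our energy estimate uses the gap function of Fukushima (1992) in the manner of Hofbauer and Sandholm (2009) and Fox and Shamma (2013). To our knowledge, no memoryless well-behaved dynamic was previously known to make mixed equilibria exponentially stable throughout an open set of normal form games.

Section 2 collects notation and tools. Section 3 proves the speed limit. Section 4 defines the ratchet dynamic and proves its convergence.

## 2. Notation and preliminaries

### 2.1. Learning in normal form games

Fix players $i=1,\dots,n$ with $J_i\ge2$ actions each. Let $\Delta_i$ be player $i$'s simplex of mixed strategies, $T_i$ its tangent space, and $\Delta=\prod_i\Delta_i$. The vector $U_i(\alpha)\in\mathbb R^{J_i}$ lists the payoffs to her actions at $\alpha\in\Delta$. It does not depend on $\alpha_i$. Write $U=(U_i)_i$. Games are identified with their payoff arrays, which gives meaning to distances between games and to "almost every game".

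A *rule* for player $i$ is a map $V_i:\mathbb R^{J_i}\times\Delta_i\to T_i$ with $V_i^j(\pi,x)\ge0$ whenever $x^j=0$. A profile of rules defines, in each game, the *dynamic*
$$\dot\alpha_i=V_i(U_i(\alpha),\alpha_i),\qquad i=1,\dots,n.\tag{1}$$

**Definition 2.1.** The dynamic is ***well-behaved*** if every $V_i$ is Lipschitz on bounded sets, vanishes exactly when $x$ is a best response to $\pi$, and otherwise satisfies $\langle\pi,V_i(\pi,x)\rangle>0$. It satisfies ***innovation*** if $V_i^j(\pi,x)>0$ whenever $V_i(\pi,x)\ne0$ and $j$ is an unused best response.

An equilibrium $\alpha^*$ is *exponentially stable* if there are $M,\kappa>0$ such that $\|\alpha(t)-\alpha^*\|\le Me^{-\kappa t}\|\alpha(0)-\alpha^*\|$ for all solutions starting near it. It is *quasi-strict* if every pure best response is used.

Given supports $K=(K_i)_i$, let $\Delta_K$ be the face of profiles with exactly these supports. Let $T_K$ be its tangent space and $\Pi$ the orthogonal projection onto $T_K$. We use the same symbols for a single player.

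A game is *pairwise zero-sum* if
$$U(\alpha)=b+H\alpha,$$
where $H$ is skew-symmetric with zero diagonal blocks. Thus each pair of players plays a zero-sum game, and $b$ lists a bonus for each action. Such a game is *regular* if it has a unique equilibrium and that equilibrium is quasi-strict. Two-player zero-sum games are pairwise zero-sum. The regular ones form a dense set (Bohnenblust et al., 1950), which is semialgebraic and hence of full measure.

**Remark 2.1.** Let $\alpha^*$ be the equilibrium of a regular game, with supports $K$. Then $\Pi H$ is invertible on $T_K$, since moving slightly from $\alpha^*$ along a kernel vector would give another equilibrium. In any sufficiently close game, all equilibria are near $\alpha^*$. They are therefore quasi-strict and solve $\Pi U(\alpha)=0$ in $\Delta_K$. By the implicit function theorem there is only one. ◁

### 2.2. Projections

The proofs of the three propositions in this section are in the Appendix.

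Consider one player, with payoff vector $\pi$ and strategy $x$. Her *target* $y$ is the point of $\Delta_i$ nearest to $x+\pi$. The TPD is the rule
$$v(\pi,x)=y-x.$$
It is well-behaved and satisfies innovation. Moreover, $y^j=[x^j+\pi^j+\lambda]_+$ for a unique scalar $\lambda$ (Tsakas and Voorneveld, 2009, Proposition 2.2 and Theorem 3.2). Put
$$\mu^j=[-x^j-\pi^j-\lambda]_+,\qquad S(\pi,x)=\max_{y'\in\Delta_i}\Big\{\langle\pi,y'-x\rangle-\tfrac12\|y'-x\|^2\Big\}.$$
So $S$ is the largest available gain, net of control costs.

**Proposition 2.1.**

*(i) The vector $\mu\ge0$ is continuous in $(\pi,x)$, and $v=\pi+\lambda\mathbf 1+\mu$. Also $\mu^jy^j=0$ for all $j$, and $\langle\mu,v\rangle=-\langle\mu,x\rangle$.*

*(ii) $S=\frac12\|v\|^2+\langle\mu,x\rangle$, and $S=0$ if and only if $v=0$.*

*(iii) Along differentiable paths, $\dot S=\langle v,\dot\pi\rangle+\langle\mu,\dot x\rangle$.*

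At a quasi-strict equilibrium $v=0$, so $y^j>0$ on the support and $\mu^j>0$ off it. These strict inequalities persist at nearby states and in nearby games.

### 2.3. Tame rules and volume

Fix an o-minimal expansion of the real field, for instance the one generated by the exponential function (Wilkie, 1996). Call sets and maps *tame* if they are definable in it. Semialgebraic sets are tame.

We use the dimension theory of tame sets (van den Dries, 1998). Tame maps do not raise dimension. A tame set that maps tamely into a set of dimension $d$, with fibers of dimension at most $d'$, has dimension at most $d+d'$. A tame set of less than full dimension is null.

Let $Y_i$ be the set of pairs $(\pi,x)$ with $x$ a best response to $\pi$. It is semialgebraic of dimension $J_i$. A well-behaved rule vanishes on $Y_i$. The next result says that, near most points of $Y_i$, a tame rule is almost insensitive to the player's own strategy.

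**Proposition 2.2.** *Let $V_i$ be tame and well-behaved. There is a tame set $Z_i\subset Y_i$ of dimension less than $J_i$ with the following property. Let $(\pi^*,x^*)\in Y_i\setminus Z_i$, and let $K$ be the support of $x^*$. Then $K$ is the set of all pure best responses to $\pi^*$, and there is a constant $C$ such that*
$$\|V_i(\pi,x)-V_i(\pi,x')\|\le C\,\|\Pi\pi\|\,\|x-x'\|\tag{2}$$
*for all $\pi$ near $\pi^*$ and all $x,x'\in\Delta_K$ near $x^*$.*

We also need a form of Liouville's formula for Lipschitz fields.

**Proposition 2.3.** *Let $F$ be a Lipschitz vector field on an open subset $O$ of a Euclidean space, with flow $\phi$. Suppose $|\operatorname{div}F(\alpha)|\le L\|\alpha-\alpha^*\|$ almost everywhere. Let $B$ be compact and $r$ continuous. If, for $0\le t\le T$, the set $\phi_t(B)$ lies in $O$ and within distance $r(t)$ of $\alpha^*$, then*
$$\operatorname{vol}\phi_T(B)\ge\exp\Big(-L\int_0^Tr(t)\,dt\Big)\operatorname{vol}B .$$

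## 3. The speed limit for tame dynamics

**Theorem 3.1.** *Fix a well-behaved dynamic whose rules are tame. The following statements hold in almost every game. They also hold in almost every pairwise zero-sum game and, if $n=2$, in almost every zero-sum game.*

*(i) Every exponentially stable equilibrium is pure.*

*(ii) For every completely mixed equilibrium $\alpha^*$ there is $c>0$ such that, from almost every initial state,*
$$\limsup_{t\to\infty}\;t\,\|\alpha(t)-\alpha^*\|\ge c .$$

**Proof.** EXCEPTIONAL GAMES: Call a game exceptional if it has an equilibrium $\alpha^*$ with $(U_i(\alpha^*),\alpha_i^*)\in Z_i$ for some $i$. These games form a tame set. We show that it is null in each of the three classes.

Fix a game $U$ and add a vector $b$ of bonuses. If $U+b$ is exceptional, then $b=\pi-U(\alpha^*)$, where $(\pi_i,\alpha_i^*)$ lies in $Y_i$ for all $i$ and in $Z_i$ for some $i$. These $b$ form a set of dimension less than $\sum_iJ_i$, hence a null set. The first two classes are linear spaces closed under adding bonuses, so Fubini's theorem settles them.

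Next consider a zero-sum game with matrix $A$ and an equilibrium $(\alpha_1,\alpha_2)$ that is exceptional for, say, player 1. The pair $(A\alpha_2,\alpha_1)$ lies in $Z_1$, of dimension at most $J_1-1$. It determines the value of the game, which confines $(-A^\top\alpha_1,\alpha_2)$ to a subset of $Y_2$ of dimension $J_2-1$. Given both pairs, $A$ lies in an affine space of dimension $(J_1-1)(J_2-1)$. These dimensions add up to at most $J_1J_2-1$.

From now on the game is not exceptional. Let $\alpha^*$ be an equilibrium that is not pure. Let $K$ be its supports and $d=\dim\Delta_K\ge1$, and let $F$ be the vector field (1).

DIVERGENCE: The Lipschitz field $\Pi F$ is tangent to $\Delta_K$. Its divergence on $\Delta_K$ involves only derivatives of $F_i$ with respect to $\alpha_i$, and varying $\alpha_i$ leaves $U_i$ fixed. Since $\Pi U(\alpha^*)=0$, inequality (2) gives a constant $L>0$ with
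$$|\operatorname{div}\Pi F(\alpha)|\le L\|\alpha-\alpha^*\|\tag{3}$$
for almost all $\alpha\in\Delta_K$ near $\alpha^*$.

PART (i): Let $\alpha\in\Delta_K$ be near $\alpha^*$. Put $\pi=U(\alpha)$, and let $s_i$ be the mean of $\pi_i$ over $K_i$. Positive correlation gives
$$\sum_{j\notin K_i}(s_i-\pi_i^j)F_i^j(\alpha)\le\langle\Pi\pi_i,F_i(\alpha)\rangle=O(\|\alpha-\alpha^*\|^2).$$
Each $F_i^j$ on the left is nonnegative. Its coefficient is positive and bounded away from zero, because $\alpha^*$ is quasi-strict by Proposition 2.2. The coordinates of $F_i$ sum to zero, so on $\Delta_K$
$$F(\alpha)-\Pi F(\alpha)=O(\|\alpha-\alpha^*\|^2).\tag{4}$$

Suppose $\alpha^*$ is exponentially stable. Choose $T$ such that the time-$T$ map of $F$ divides small distances to $\alpha^*$ by at least 4. Let $B_r$ be the closed ball of small radius $r$ around $\alpha^*$ in $\Delta_K$. On $[0,T]$, solutions of $\Pi F$ starting in $B_r$ stay within $O(r)$ of $\alpha^*$. By (4) and Gronwall's inequality, they stay within $O(r^2)$ of the corresponding solutions of $F$. So for small $r$ the time-$T$ map of $\Pi F$ sends $B_r$ into $B_{r/2}$. By (3) and Proposition 2.3, $2^{-d}\ge e^{-O(r)}$. This is false for small $r$.

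PART (ii): Here $\Pi F=F$. Put $c=d/(2L)$. For a large integer $t_0$, let $B$ be the compact set of initial states whose solutions satisfy $\|\alpha(t)-\alpha^*\|\le c/t$ for all $t\ge t_0$. Proposition 2.3 gives
$$(t/t_0)^{-d/2}\operatorname{vol}\phi_{t_0}(B)\le\operatorname{vol}\phi_t(B)=O(t^{-d}).$$
Letting $t\to\infty$ shows that $\phi_{t_0}(B)$ is null. The map $\phi_{t_0}$ has a Lipschitz inverse on its image, so $B$ is null. Now take the union over $t_0$. □

The rate in part (ii) cannot be improved. The computation that shows this goes back to Brown and von Neumann (1950). Their rule is
$$V_i(\pi,x)=\hat\pi-x\sum_j\hat\pi^j,\qquad\hat\pi^j=[\pi^j-\langle\pi,x\rangle]_+ .$$
It is semialgebraic and well-behaved (Sandholm, 2005).

**Proposition 3.1.** *In a regular pairwise zero-sum game whose equilibrium $\alpha^*$ is completely mixed, every solution of the BNN dynamic satisfies $\|\alpha(t)-\alpha^*\|=O(1/t)$.*

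**Proof.** Let $W=\frac12\sum_i\|\hat\pi_i\|^2$. Since $\langle\dot\alpha_i,\pi_i\rangle=\|\hat\pi_i\|^2$,
$$\dot W=\langle\dot\alpha,H\dot\alpha\rangle-\sum_i\Big(\sum_j\hat\pi_i^j\Big)\|\hat\pi_i\|^2\le-cW^{3/2}$$
for some $c>0$. Thus $W=O(t^{-2})$ and $\alpha(t)\to\alpha^*$. Furthermore,
$$\max_j\hat\pi_i^j\ge\big(\min_j\alpha_i^j\big)\big(\max_j\pi_i^j-\min_j\pi_i^j\big).$$
So near $\alpha^*$, $\sqrt W$ is at least a positive multiple of $\|\Pi H(\alpha-\alpha^*)\|$. Remark 2.1 finishes the proof. □

## 4. The ratchet dynamic

To escape Theorem 3.1, a rule has to violate (2). Ours does so by having structure at every scale.

For $0<\varepsilon\le\frac12$, define
$$\sigma_\varepsilon(s)=\big[1-\operatorname{dist}(s,\mathbb Z)/\varepsilon\big]_+ .$$
This function has period 1 and mean $\varepsilon$, and it equals 1 on $\mathbb Z$.

For $l\in\mathbb Z$, let $\chi_l$ be the tent function that vanishes outside $[2^{-l-1},2^{-l+1}]$ and has its peak, of height $2^{-l}$, at $2^{-l}$. At most two tents are nonzero at any point, and $\sum_l\chi_l(g)=[g]_+$.

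A *channel* is a triple $(i,j,k)$ consisting of a player and two distinct actions of hers. Number the channels $r=1,\dots,R$ in any order, and put
$$\psi_r(g,\theta)=\sum_{l\in\mathbb Z}\chi_l(g)\,\sigma_\varepsilon\big(2^l\theta/\varepsilon^{2r}\big).\tag{5}$$
Three properties follow directly.

- (P1) $0\le\psi_r(g,\theta)\le[g]_+$.
- (P2) $\psi_r$ is Lipschitz, with constant $3$ in $g$ and constant $2\varepsilon^{-2r-1}$ in $\theta$.
- (P3) If $g\le2^{-l}$ and $\theta\in2^{-l}\varepsilon^{2r}\mathbb Z$, then $\psi_r(g,\theta)=[g]_+$.

For (P3), note that only levels $l'\ge l$ contribute, and for each of them the argument of $\sigma_\varepsilon$ is an integer.

For $r=(i,j,k)$, let $f_r$ be the vector that moves a unit of player $i$'s probability from action $j$ to action $k$.

**Definition 4.1.** Let $\pi=U(\alpha)$, and let $v=(v(\pi_i,\alpha_i))_i$ be the TPD. The ***ratchet dynamic*** with parameter $\varepsilon$ is
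$$\dot\alpha=v+q,\qquad q=\sum_rp_rf_r,\tag{6}$$
where, for $r=(i,j,k)$,
$$p_r=\tfrac14\,\alpha_i^j\alpha_i^k\,\psi_r(g_r,\theta_r),\qquad g_r=\langle f_r,v\rangle,\qquad\theta_r=\langle f_r,\alpha-\pi\rangle .$$

Player $i$'s part of (6) depends only on $(\pi_i,\alpha_i)$, so the dynamic has the form (1). The term $p_r$ is an imitative flow towards the action that the TPD favors. For fixed $g_r$, it vanishes unless $\theta_r$ lies in a set of stripes of density at most $4\varepsilon$.

The intuition is as follows. When the payoff advantage of $k$ over $j$ grows faster than the player responds, $\theta_r$ falls. It soon meets a stripe, where the extra flow pushes it back up. If that flow is strong enough, $\theta_r$ is pinned, and the player follows the *change* in payoffs one for one, although she never observes that change. When $\theta_r$ rises, it passes through the stripes with almost no effect.

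### 4.1. General properties

Write $\mu=(\mu_i)_i$, and define
$$D=\langle\mu,\alpha\rangle,\qquad E=\sum_iS(\pi_i,\alpha_i)=\tfrac12\|v\|^2+D .$$
The zeros of $E$ are the Nash equilibria. By (P1) and $g_r\le2$,
$$q_i^k\le\tfrac12\alpha_i^k,\qquad p_rg_r\ge p_r^2 .\tag{7}$$

**Theorem 4.1.** *The ratchet dynamic is well-behaved and satisfies innovation.*

**Proof.** Lipschitz continuity follows from (P2). If $\alpha_i^j=0$ then $q_i^j=0$, so the boundary condition on rules is inherited from the TPD. If $v_i=0$ then $q_i=0$. If $v_i\ne0$, Proposition 2.1(i) and (7) give
$$\langle\pi_i,v_i+q_i\rangle=\langle v_i-\mu_i,v_i+q_i\rangle\ge\|v_i\|^2+\tfrac12\langle\mu_i,\alpha_i\rangle>0 .$$
This proves Nash stationarity and positive correlation. Innovation is inherited from the TPD as well, since $q$ vanishes on unused actions. □

The next result shows that, up to a small error, all activity in the channels reduces $E$.

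**Proposition 4.1.** *Let $\mathcal G$ be a compact set of pairwise zero-sum games. There is a constant $C$ with the following property. Let $\varepsilon\le\eta\le\frac12$, and consider a game within distance $\eta$ of $\mathcal G$. Then there is a Lipschitz function $\tilde E$ on $\Delta$ with $|\tilde E-E|\le C\eta E$ such that, along every solution of (6),*
$$\frac{d\tilde E}{dt}\le C\eta E-\sum_rp_r^2-\tfrac12D\tag{8}$$
*almost everywhere. Moreover, $\dot E\le CE$.*

**Proof.** By (P1), each of $p_r$, $\|\dot\alpha\|$, $\|\dot\pi\|$, $\|\dot v\|$ and $|\dot\theta_r|$ is at most $C\|v\|$. Here and below $C$ depends only on $\mathcal G$. Recall that $\|v\|^2\le2E$.

Proposition 2.1 and (7) give
$$\dot E=\langle v,\dot\pi\rangle+\langle\mu,v+q\rangle\le\langle\dot\alpha,\dot\pi\rangle-\langle q,\dot\pi\rangle-\tfrac12D .$$
The game is within $\eta$ of one with a skew-symmetric matrix $H$, so $\langle\dot\alpha,\dot\pi\rangle\le C\eta E$. By the definition of $\theta_r$ and by (7),
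$$\sum_rp_r\dot\theta_r=\langle q,v+q\rangle-\langle q,\dot\pi\rangle\ge\sum_rp_r^2-\langle q,\dot\pi\rangle .$$
Therefore
$$\dot E\le C\eta E+\sum_rp_r\dot\theta_r-\sum_rp_r^2-\tfrac12D .\tag{9}$$
In particular, $\dot E\le CE$.

It remains to show that $p_r\dot\theta_r$ is nearly a time derivative. The function $\tau(s)=\int_0^s(\sigma_\varepsilon-\varepsilon)$ is periodic, and $|\tau|\le\varepsilon$. Define
$$\Psi_r(g,\theta)=\sum_l\chi_l(g)\,2^{-l}\varepsilon^{2r}\,\tau\big(2^l\theta/\varepsilon^{2r}\big).$$
Only levels with $2^{-l}\le2g$ contribute. Hence
$$|\Psi_r|\le2\varepsilon g^2,\qquad|\partial_g\Psi_r|\le6\varepsilon|g|,\qquad\partial_\theta\Psi_r=\psi_r-\varepsilon[g]_+ .$$
The middle bound holds for both one-sided derivatives, and $\partial_\theta\Psi_r$ is continuous. So $Q_r=\frac14\alpha_i^j\alpha_i^k\Psi_r(g_r,\theta_r)$ satisfies
$$|Q_r|\le C\varepsilon E,\qquad|\dot Q_r-p_r\dot\theta_r|\le C\varepsilon E$$
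almost everywhere along solutions. By (9), the function $\tilde E=E-\sum_rQ_r$ has the required properties. □

### 4.2. Zero-sum games and their neighbors

**Theorem 4.2.** *Let $\mathcal G$ be a compact set of regular pairwise zero-sum games. There are $\varepsilon_0,\kappa,M>0$ with the following property. Every game within distance $\varepsilon_0$ of $\mathcal G$ has a unique equilibrium $\alpha^*$. In each such game and for each $\varepsilon\le\varepsilon_0$, every solution of the ratchet dynamic satisfies*
$$\|\alpha(t)-\alpha^*\|\le Me^{-\kappa t}\qquad(t\ge0),$$
*and $\alpha^*$ is exponentially stable.*

**Proof.** Uniqueness and quasi-strictness of the equilibrium follow from Remark 2.1 and compactness. The main claim is that there is an integer $m\ge2$ such that
$$E(m)\le(1-1/m)\,E(0)\tag{10}$$
for all $\varepsilon\le m^{-2}$, all games within $m^{-2}$ of $\mathcal G$, and all solutions. Here $E(t)$ stands for $E(\alpha(t))$.

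Suppose the claim is false. For each $m$, choose a parameter $\varepsilon_m$, a game, and a solution that violate (10). Put $\rho_m=\sqrt{E(0)}$, which is positive. We usually suppress the index $m$, and all limits are taken as $m\to\infty$.

STEP 1: THE CHANNELS ARE ALMOST IDLE. Apply Proposition 4.1 with $\eta=m^{-2}$. Over any subinterval of $[0,m]$, $\tilde E$ grows by a factor of at most $1+o(1)$. Since (10) fails, $E(t)/\rho_m^2\to1$ uniformly on $[0,m]$. Integrating (8) now gives
$$\int_0^m\Big(\sum_rp_r^2+D\Big)dt=o(\rho_m^2).\tag{11}$$

The functions $\alpha$ and $v/\rho_m$ are uniformly bounded and uniformly Lipschitz in time on $[0,m]$. Pass to a subsequence along which the games converge to some $b+H\alpha$ in $\mathcal G$, $\rho_m\to\rho\ge0$, and
$$\alpha\to\bar\alpha,\qquad v/\rho_m\to w$$
uniformly on bounded intervals. By (11) and $E=\frac12\|v\|^2+D$, we have $\|w(t)\|^2=2$ for all $t$.

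STEP 2: THE LIMIT OSCILLATES. We show that there are supports $K$ and a time $t_0$ such that, for $t\ge t_0$,
$$\bar\alpha(t)\in\Delta_K,\qquad w(t)\in T_K,\qquad\dot w=\Pi Hw,\qquad\int_{t_0}^tw\ \text{ is bounded.}\tag{12}$$

*Case $\rho>0$.* By (11), $\bar\alpha$ solves the TPD in the limit game, with velocity $\rho w$, and $D=0$ along it. Under the TPD, $\dot{\bar\alpha}_i^j\ge-\bar\alpha_i^j$, so supports can only grow. They therefore equal some $K$ from some time $t_0$ on, and from then on $w\in T_K$. Since $D=0$, $\mu$ vanishes on $K$. Proposition 2.1(i) then gives $\rho w=\Pi(b+H\bar\alpha)$, and differentiating gives $\dot w=\Pi Hw$. The integral of $w$ is bounded because $\bar\alpha$ is.

*Case $\rho=0$.* Now $\bar\alpha$ is constant and equal to the equilibrium of the limit game. Let $K$ be its supports and $t_0=0$. By quasi-strictness, the following holds on any bounded interval for large $m$: $\mu$ vanishes on $K$ and is bounded away from zero off $K$. Off $K$ the target is then zero, so $|v_i^j|=\alpha_i^j=O(D)=O(\rho_m^2)$. Hence $w\in T_K$.

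Also $\Pi v=\Pi\pi$. By (11), $\dot\pi/\rho_m\to Hw$ in $L^2$ on bounded intervals. Thus $\dot w=\Pi Hw$. By Remark 2.1, $\int_0^tw=(\Pi H)^{-1}(w(t)-w(0))$, which is bounded.

This proves (12). The operator $\Pi H$ is skew-symmetric on $T_K$. So on $[t_0,\infty)$ the function $w$ is a finite sum of sines and cosines, and it has no constant term.

STEP 3: A CHANNEL THAT SHOULD BE PINNED. Call the channel $s=(i,j,k)$ *live* if $j,k\in K_i$ and $\langle f_s,w\rangle$ is not identically zero on $[t_0,\infty)$. Some channel is live, because $w$ is a nonzero element of $T_K$. If $s$ is not live, (P1) shows that $p_s/\rho_m\to0$ uniformly on compact subsets of $[t_0,\infty)$.

Let $r=(i,j,k)$ be the live channel with the largest number, which is the one with the finest stripes. Put
$$\gamma=\langle f_r,w\rangle,\qquad\omega=\gamma-\dot\gamma,\qquad a=\tfrac14\bar\alpha_i^j\bar\alpha_i^k[\gamma]_+ .$$
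The function $\gamma$ is bounded, has mean zero, and has positive mean square. It therefore takes both signs on every half-line. Choose an interval in $(t_0,\infty)$ with $\gamma>0$ inside and $\gamma=0$ at both ends.

Let $t^*$ maximize $e^{-t}\gamma(t)$ on this interval. That function is analytic and nonconstant, with derivative $-e^{-t}\omega$. So $\omega(t^*)=0$, and $\omega<0$ just before $t^*$. Since $a(t^*)>0$, there are $c>0$ and a compact interval $I$ of positive length on which
$$\omega\le-2c,\qquad\omega+2a\ge2c .\tag{13}$$

Now differentiate $\theta_r=\langle f_r,\alpha-\pi\rangle$ using (6). The contribution of $v$, divided by $\rho_m$, tends to $\langle f_r,w-Hw\rangle$. This equals $\omega$, by (12) and $f_r\in T_K$. The contribution of $p_rf_r$ is $2p_r$, because $U_i$ does not depend on $\alpha_i$. Channels $s>r$ are not live. Hence, uniformly on $I$,
$$\frac{\dot\theta_r}{\rho_m}=\omega+\frac{2p_r}{\rho_m}+O\Big(\sum_{s<r}\frac{p_s}{\rho_m}\Big)+o(1).\tag{14}$$

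STEP 4: THE CONTRADICTION. Cut $I$ into equal pieces of a length $h$ between $\varepsilon^{2r-1/2}$ and $2\varepsilon^{2r-1/2}$. By (11) and the Cauchy–Schwarz inequality, there is a piece $I'$ on which the average of $\sum_sp_s$ is $o(\rho_m)$.

For $s<r$, (P2) gives $|\dot p_s|\le C\rho_m\varepsilon^{1-2r}$. So $p_s$ varies by $O(\rho_m\varepsilon^{1/2})$ on $I'$. As its average there is $o(\rho_m)$, it is $o(\rho_m)$ throughout $I'$. Thus (14) becomes
$$\frac{\dot\theta_r}{\rho_m}=\omega+\frac{2p_r}{\rho_m}+o(1)\qquad\text{uniformly on }I'.\tag{15}$$
Integrate (15) over $I'$ and use (13). For large $m$, $\theta_r$ falls by at least $c\rho_mh$ across $I'$.

Choose $l$ with $3\rho_m\le2^{-l}<6\rho_m$. On $I$ we have $g_r\le2\sqrt E\le2^{-l}$ for large $m$. The lattice $2^{-l}\varepsilon^{2r}\mathbb Z$ has spacing less than $6\rho_m\varepsilon^{2r}=o(\rho_mh)$. So the continuously differentiable function $\theta_r$ crosses a lattice point from above. At some time in $I'$, therefore, $\theta_r$ lies in the lattice and $\dot\theta_r\le0$.

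At that time (P3) gives $p_r/\rho_m=a+o(1)$. By (13) and (15), $\dot\theta_r/\rho_m\ge2c-o(1)>0$. This contradiction proves (10).

STEP 5: CONVERGENCE. Fix $m$ as in (10) and take $\varepsilon_0\le m^{-2}$. Iterating (10) and using $\dot E\le CE$ gives $E(t)\le C'e^{-2\kappa t}E(0)$, with constants independent of the game and of $\varepsilon$. Since $\|\dot\alpha\|\le C\sqrt E$, the solution converges to a zero of $E$, which must be $\alpha^*$, and
$$\|\alpha(t)-\alpha^*\|\le C''e^{-\kappa t}\sqrt{E(0)} .\tag{16}$$
As $E$ is uniformly bounded, this is the global estimate.

Finally, let $K$ be the supports of $\alpha^*$. At states of $\Delta_K$ near $\alpha^*$ we have $D=0$, so $\sqrt E=O(\|\alpha-\alpha^*\|)$. By (16), some time-$T$ map halves the distance from these states to $\alpha^*$.

For an arbitrary state near $\alpha^*$, let $\delta$ be its distance to $\alpha^*$ and $u$ its total probability on actions outside $K$. The state is within $O(u)$ of $\Delta_K$, and the time-$T$ map is Lipschitz. Off $K$ the target is zero, so (7) gives $\dot u\le-u/2$. Hence, for some constant $M'$,
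$$\delta(t+T)\le\tfrac12\delta(t)+M'u(t),\qquad u(t+T)\le e^{-T/2}u(t),$$
whenever $\delta(t)$ is small. Since $u(0)=O(\delta(0))$, iterating these inequalities proves exponential stability. □

Taking $\mathcal G$ to consist of matching pennies shows that both parts of Theorem 3.1 fail, on an open set of games, if tameness is dropped. Since compact sets of regular games carry nearly all of any absolutely continuous probability measure, we also obtain:

**Corollary 4.1.** *Draw a two-player zero-sum game from a distribution with a density. The probability that the ratchet dynamic converges exponentially to equilibrium from every initial state tends to 1 as $\varepsilon\to0$.*

### 4.3. One dynamic for all regular games

In Theorem 4.2, the admissible stripe width depends on $\mathcal G$. This dependence disappears if the stripes become relatively thinner at smaller scales. The cost is a logarithm in the modulus of continuity, and the conclusion becomes local.

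**Theorem 4.3.** *There is a dynamic of the form (1), depending only on $J_1,\dots,J_n$, with the following properties.*

*(i) Its rules have modulus of continuity $O(h\log(1/h))$. Solutions exist, are unique, and depend continuously on the initial state. Nash stationarity, positive correlation, and innovation hold.*

*(ii) In every regular pairwise zero-sum game there are $M,\kappa>0$ such that all solutions starting near the equilibrium $\alpha^*$ satisfy $\|\alpha(t)-\alpha^*\|\le Me^{-\kappa t}$.*

**Proof.** Let $\varepsilon(l)$ be the largest power of 2 not exceeding $\frac12\max\{l,1\}^{-1/(2R+1)}$. In the $l$-th term of (5), replace $\varepsilon$ by $\varepsilon(l)$.

*(i)* Property (P1) and the Lipschitz bound in $g$ are unchanged. For $0<g\le2$, the Lipschitz constant in $\theta$ is $O(1+|\log g|)$. A change of size $h$ in $\theta$ therefore changes $\psi_r$ by at most
$$\min\{g,\;Ch(1+|\log g|)\}=O(h\log(1/h)).$$
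Existence, uniqueness, and continuous dependence follow from the theorems of Peano and Osgood. The remaining parts of Theorem 4.1 used only (P1).

*(ii)* Fix the game, and make the same replacement in $\Psi_r$. The proof of Proposition 4.1 then applies, with $\eta$ any bound on $\varepsilon(l)$ over the levels with $2^{-l}\le4\sqrt E$. Such a bound can be taken to tend to zero with $E$. The inequality $\dot E\le CE$ holds at all states.

We claim that, for some $m$, inequality (10) holds whenever $E(0)$ is small enough. Otherwise, for each $m$ choose a violating solution with $\rho_m\le1/m$ so small that we may take $\eta=m^{-2}$ throughout $[0,m]$. Steps 1–3 above are unchanged.

In Step 4, choose $l$ as before and put $\varepsilon=\varepsilon(l)$. Property (P3) holds for this $l$ and $\varepsilon$, because $\varepsilon(l)/\varepsilon(l')$ is an integer for $l'\ge l$. For $s<r$, split $p_s$ by levels. Levels $l'<l$ do not contribute. Levels $l'>2l$ contribute $O(2^{-2l})=o(\rho_m)$. For $l\le l'\le2l$ we have $\varepsilon(l')\ge\varepsilon/4$, so the sum of these nonnegative terms obeys the derivative bound used in Step 4. Again $p_s=o(\rho_m)$ throughout $I'$, and the same contradiction follows.

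So (10) holds for small $E(0)$, and iterating it gives (16) for such initial states. □

The constants in Theorems 4.2 and 4.3 come from compactness and are not explicit. We do not know whether a single Lipschitz well-behaved dynamic can converge exponentially in all regular zero-sum games of a given size.

## Appendix

**Proof of Proposition 2.1.** (i) The identities $y=x+\pi+\lambda\mathbf 1+\mu$ and $\mu^jy^j=0$ follow from the definitions. They imply $\langle\mu,v\rangle=-\langle\mu,x\rangle$. The target $y$ is continuous, and $\lambda=y^j-x^j-\pi^j$ for any $j$ with $y^j>0$. So $\lambda$ and $\mu$ are continuous.

(ii) Completing the square gives
$$S=\tfrac12\|\pi\|^2-\tfrac12\operatorname{dist}(x+\pi,\Delta_i)^2,\tag{17}$$
with the maximum attained at $y$. Thus $S=\langle\pi,v\rangle-\frac12\|v\|^2$. By (i),
$$\langle\pi,v\rangle=\langle v-\mu,v\rangle=\|v\|^2+\langle\mu,x\rangle .$$
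Both terms in the resulting formula for $S$ are nonnegative, and both vanish if $v=0$.

(iii) Half the squared distance to a closed convex set is continuously differentiable, and its gradient is the point minus its projection. So (17) gives $\nabla_\pi S=v$ and $\nabla_xS=v-\pi=\lambda\mathbf 1+\mu$. Finally, $\langle\mathbf 1,\dot x\rangle=0$. □

**Proof of Proposition 2.2.** We use the following theorem, due to Verdier (1976) for subanalytic sets and to Loi (1998) for tame sets.

> Given finitely many tame subsets of a Euclidean space, there is a finite partition of the space into tame $C^1$ submanifolds, called strata, with these properties. Each given set, and the closure of each stratum, is a union of strata. If a stratum $X$ lies in the closure of another stratum $X'$, then each point of $X$ has a neighborhood and a constant $C_0$ such that, for all $\xi\in X$ and $\xi'\in X'$ in that neighborhood, every unit vector tangent to $X$ at $\xi$ is within $C_0\|\xi-\xi'\|$ of the tangent space to $X'$ at $\xi'$.

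Put into $Z_i$ all pairs in $Y_i$ at which some best response is unused. They form a set of dimension less than $J_i$. The rest of $Y_i$ is the union, over supports $K$, of the sets $Y_K$ on which $K$ is both the support and the set of pure best responses. Each $Y_K$ is open in $T_K^\perp\times\Delta_K$, which has dimension $J_i$. If $|K|=1$ then (2) is trivial, so let $|K|\ge2$.

Apply the theorem to the graph of $V_i$ over $\mathbb R^{J_i}\times\Delta_K$ and to its subset $Y_K\times\{0\}$. Add to $Z_i$ the strata of this subset that have dimension less than $J_i$. Any remaining point $(\pi^*,x^*,0)$ lies in a stratum $X$ that is open in $Y_K\times\{0\}$. A small neighborhood of this point meets only strata whose closures contain $X$. Let $L$ be a local Lipschitz constant of $V_i$.

For almost every $(\pi,x)$ near $(\pi^*,x^*)$, the restriction of $V_i$ is differentiable and $\xi'=(\pi,x,V_i(\pi,x))$ lies in a stratum $X'$ of the graph of top dimension. The tangent space to $X'$ at $\xi'$ is then the graph of the derivative $V_i'$. The point $\xi=(\pi-\Pi\pi,x,0)$ lies in $X$, and
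$$\|\xi-\xi'\|\le(1+L)\|\Pi\pi\| .$$

Let $u\in T_K$ be a unit vector. Then $(0,u,0)$ is tangent to $X$ at $\xi$. So it is within $C_0(1+L)\|\Pi\pi\|$ of some vector $(e,V_i'e)$. Consequently,
$$\|V_i'(0,u)\|\le\|V_i'e\|+L\|e-(0,u)\|\le C_0(1+L)^2\|\Pi\pi\| .$$
By Fubini's theorem, for almost every $\pi$ this bounds the derivative of the Lipschitz map $V_i(\pi,\cdot)$ almost everywhere on a ball in $\Delta_K$ around $x^*$. That gives (2) for almost every $\pi$ near $\pi^*$, and by continuity for all of them. □

**Proof of Proposition 2.3.** Mollify $F$ at scale $h$ near the compact set swept out by $B$. The resulting smooth field has divergence at most $L(\|\alpha-\alpha^*\|+h)$ in absolute value. Its flow $\phi^h$ converges to $\phi$ uniformly on $[0,T]\times B$ as $h\to0$. The classical Liouville formula gives
$$\operatorname{vol}\phi_T^h(B)\ge\exp\Big(-L\int_0^Tr(t)\,dt-o(1)\Big)\operatorname{vol}B .$$
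The sets $\phi_T^h(B)$ lie in arbitrarily small neighborhoods of the compact set $\phi_T(B)$. The volumes of these neighborhoods decrease to $\operatorname{vol}\phi_T(B)$. □
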